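# On the Ordering of Conjugate Gradient Processes: A Short Proof of a Theorem of Strakoš

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Strakoš compared exact arithmetic conjugate gradient processes for two symmetric positive definite systems with increasingly numbered eigenvalues. He showed that the energy norms of the errors are ordered, for all comparable initial guesses, if and only if the eigenvalue ratios are ordered, and that it suffices to test the first iteration. We give a short proof which uses nothing about the method except its minimizing property. The lemma of Greenbaum on which the original proof rests is replaced by an explicit formula and one chain of inequalities. The same formula gives a necessary and sufficient condition when the eigenvalues are paired in an arbitrary order.

## 1. INTRODUCTION

Consider a linear system $Ax=b$ with a real symmetric positive definite matrix, and write $\|v\|_A=(v,Av)^{1/2}$. In exact arithmetic, the conjugate gradient method (CG) of Hestenes and Stiefel [3], started from $x^0$, produces iterates satisfying

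$$
\|x-x^k\|_A=\min_{p\in\Pi_k}\|p(A)(x-x^0)\|_A, \tag{1.1}
$$

where $\Pi_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$ (see, e.g., [1]). After termination we put $x^k=x$.

By (1.1), the error depends on the whole spectrum and not just on the condition number. This dependence was analyzed by Greenbaum [2], in order to compare splittings, and by van der Sluis and van der Vorst [6], in terms of Ritz values. Building on [2], Strakoš [7, Theorem 3.1] determined exactly when one spectrum is at least as favorable as another at every step. The substantial half of his proof is an appeal to [2, Lemma 1]. Given the CG polynomial of the slower process, that lemma supplies a polynomial which is pointwise no larger in modulus on the spectrum of the faster process.

Our aim is a short proof of this theorem with no such appeal. We keep Greenbaum's idea of a pointwise comparison, and for the converse Strakoš's idea of isolating two eigenvalues. The simplification comes from the formula (3.2), which produces the comparison polynomial without any information about the zeros of the CG polynomial. The converse is obtained without computing any minimizer.

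## 2. THE ORDERING THEOREM: DESCRIPTION OF THE PROBLEM

Let $By=c$ be a second symmetric positive definite system, with exact CG iterates $y^k$. Fix orthonormal eigenvectors $z^1,\dots,z^m$ of $A$ and $w^1,\dots,w^m$ of $B$, with respective eigenvalues

$$
0<\lambda_1<\dots<\lambda_m,\qquad 0<\mu_1\le\dots\le\mu_m. \tag{2.1}
$$

The increasing numbering of the $\mu_j$ is tacit in [7]. Section 4 shows that the theorem needs it, and gives the correct statement without it.

DEFINITION 2.1 [7]. The initial guesses $x^0$ and $y^0$ are *comparable* if

$$
b-Ax^0=\sum_{j=1}^m\eta_jz^j,\qquad c-By^0=\sum_{j=1}^m\xi_jw^j,
$$

where $\eta_j,\xi_j>0$ and $\eta_j^2/\lambda_j=\xi_j^2/\mu_j$ for all $j$. We call this common value the *weight* $\omega_j$.

COMMENT. Since $A$ and $B$ are invertible, any positive weights $\omega_1,\dots,\omega_m$ are realized by some comparable pair. For such a pair, (1.1) becomes

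$$
\|x-x^k\|_A^2=\min_{p\in\Pi_k}\sum_{j=1}^m\omega_j\,p(\lambda_j)^2,\qquad
\|y-y^k\|_B^2=\min_{q\in\Pi_k}\sum_{j=1}^m\omega_j\,q(\mu_j)^2. \tag{2.2}
$$

## 3. THE ORDERING THEOREM: PROOF AND DISCUSSION

THEOREM 3.1 (Strakoš). *For exact CG and eigenvalues numbered as in* (2.1), *the conditions* (A), (B), *and* (C) *are equivalent.*

(A) $\lambda_i/\lambda_j\le\mu_i/\mu_j$ *whenever* $i>j$.

(B) $\|x-x^k\|_A\le\|y-y^k\|_B$ *for all comparable* $x^0,y^0$ *and all* $k=1,\dots,m$.

(C) $\|x-x^1\|_A\le\|y-y^1\|_B$ *for all comparable* $x^0,y^0$.

*Proof.* (A) ⇒ (B): We claim that for every complex $\alpha$ there is a real $\beta$ with

$$
|1-\beta\lambda_j|\le|1-\alpha\mu_j|,\qquad j=1,\dots,m. \tag{3.1}
$$

Denote the right-hand side by $a_j$, so that we need $1-a_j\le\beta\lambda_j\le1+a_j$. Take the largest $\beta$ allowed by the upper bounds,

$$
\beta=\min_{1\le i\le m}\frac{1+a_i}{\lambda_i}, \tag{3.2}
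$$

and let $i$ attain the minimum. The lower bounds then hold as well. If $j\ge i$, then $\beta\lambda_j\ge\beta\lambda_i\ge1$. If $j<i$, then (A) and the triangle inequality give

$$
\beta\lambda_j=(1+a_i)\frac{\lambda_j}{\lambda_i}\ \ge\ (1+a_i)\frac{\mu_j}{\mu_i}\ \ge\ |\alpha|\mu_j\ \ge\ 1-a_j. \tag{3.3}
$$

This proves (3.1).

Now write any $q\in\Pi_k$ as $q(t)=\prod_{l=1}^k(1-\alpha_lt)$ with complex, possibly zero, $\alpha_l$. Replacing each $\alpha_l$ by the corresponding $\beta_l$ gives $p\in\Pi_k$ with $|p(\lambda_j)|\le|q(\mu_j)|$ for all $j$. Hence (B) follows from (2.2).

(B) ⇒ (C): Take $k=1$.

(C) ⇒ (A): Fix $i\ne j$. Choose $\omega_j=n$, $\omega_i=1$, and all other weights equal to $1/n$. Let $1-\tau_nt$ attain the first minimum in (2.2) for $k=1$, and use $1-t/\mu_j$ as a trial polynomial in the second. By (C),

$$
n(1-\tau_n\lambda_j)^2+(1-\tau_n\lambda_i)^2\le\Bigl(1-\frac{\mu_i}{\mu_j}\Bigr)^2+O(1/n).
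$$

As $n\to\infty$ the right-hand side stays bounded, so $\tau_n\to1/\lambda_j$. Dropping the first term and passing to the limit, we get

$$
\Bigl|1-\frac{\lambda_i}{\lambda_j}\Bigr|\le\Bigl|1-\frac{\mu_i}{\mu_j}\Bigr|. \tag{3.4}
$$

For $i>j$ both ratios are at least $1$, so this is (A). ∎

We compare this proof with the earlier one in three points.

(1) The lines (3.1)–(3.3) and a factorization do all the work which [7] delegates to Greenbaum's lemma. We know that lemma only as quoted in [7], and have not compared our argument with its proof in [2]. Modifying a CG polynomial factor by factor is a familiar device (cf. [6]), and we do not claim it as new.

(2) The obvious way to use this device is longer. One shows that the zeros of the CG polynomial are real and lie in $[\mu_1,\mu_m]$, locates each between two consecutive $\mu_j$, constructs a matching point between the corresponding $\lambda_j$, and checks the new factor on both sides of that point. The choice (3.2) removes these steps. It works for every complex $\alpha$, so neither Ritz values nor orthogonal polynomials are needed, and half of the required inequalities hold by definition.

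(3) For the converse, [7] computes both first-degree minimizers and leaves the comparison of the two minima to the reader. It also sets all but two weights to zero, so that a further continuity argument is needed to meet Definition 2.1. The proof above uses one trial polynomial and only positive weights.

## 4. CONCLUDING REMARKS

The numbering of the $\mu_j$ was used only in the last sentence of the proof. If it is dropped, the inequalities (3.4) themselves become the criterion.

THEOREM 4.1. *In the setting of Section* 2, *let* $0<\lambda_1<\dots<\lambda_m$, *but let the positive eigenvalues* $\mu_1,\dots,\mu_m$ *be numbered arbitrarily. Then each of* (B) *and* (C) *holds if and only if* (3.4) *holds for all* $i\ne j$.

*Proof.* The implications (B) ⇒ (C) ⇒ (3.4) are unchanged. Assume (3.4) for all $i\ne j$. Then the $\mu_j$ are distinct. To obtain (B) as before, we need only replace (3.3), where $j<i$. The identity

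$$
\mu_i-\mu_j=\mu_i(1-\alpha\mu_j)-\mu_j(1-\alpha\mu_i),
$$

followed by (3.4) for the pairs $(j,i)$ and $(i,j)$, gives

$$
1\le\frac{\mu_ia_j+\mu_ja_i}{|\mu_i-\mu_j|}\le\frac{\lambda_ia_j+\lambda_ja_i}{\lambda_i-\lambda_j}.
$$

Rearranging, $1-a_j\le(1+a_i)\lambda_j/\lambda_i=\beta\lambda_j$, as required. ∎

For example, $(\lambda_1,\lambda_2)=(2,3)$ and $(\mu_1,\mu_2)=(2,1)$ satisfy (3.4), hence (B) and (C), but violate (A). Thus the numbering in (2.1) cannot be omitted from Theorem 3.1.

Both theorems concern exact arithmetic. The separate estimate for the finite precision Lanczos process in [7, Theorem 4.1] also has a brief proof, by the standard residual argument (cf. [5]), for which we claim no novelty. Write the computed relation as $AV=VT+R$, where $T$ is symmetric of order $k$ and $v^1$ is the first column of $V$. If $Au=\lambda u$ and $\|u\|=1$, then $(\lambda I-T)V^Tu=R^Tu$ and $\|V^Tu\|\ge|(u,v^1)|$. Therefore, if $(u,v^1)\ne0$, the eigenvalue $\theta$ of $T$ nearest to $\lambda$ satisfies

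$$
|\lambda-\theta|\le\frac{\|R\|}{|(u,v^1)|}.
$$

The estimate in [7] is this inequality with an extra factor $k^{1/2}$ and with $\|R\|$ replaced by an upper bound from rounding error analysis.
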